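# Localized contracting Newton methods: optimal deterministic exponents on all norm balls and all Euclidean domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Contracting-Domain Newton Method minimizes a convex function with Lipschitz Hessian at the rate $O(1/k^2)$, for any norm and any bounded convex domain. We ask how much faster one can go in a given geometry. Restricting its step to a ball around a suitable center raises the exponent from $2$ to $2+3\alpha$, where $\alpha$ is determined by a localization game on the domain. For smoothness of order $s$, the exponent is $s-1+s\alpha$.

We prove that no deterministic method has a better dimension-free exponent in two cases: the unit ball of an *arbitrary norm*, and an *arbitrary compact convex domain* with the Euclidean norm. For balls of unbounded dimension, $1/\alpha$ is the infimum of the degrees of uniformly convex prox-functions. For general pairs of a domain and a norm, we determine the gain over $s-1$ within a factor of two, and characterize when the rate $1/k^2$ cannot be improved. Only oracle calls are counted.

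## 1 Introduction

The global efficiency of Newton-type methods depends on the geometry of the problem. For convex functions with Lipschitz Hessian on a Euclidean ball of large dimension, the optimal rate is $1/k^{7/2}$ [1, 12, 19]. Doikov and Nesterov [9] showed that contracting the domain gives $O(1/k^2)$ for every norm and every bounded convex domain. They extended this to higher orders in [10]. Their guarantee does not distinguish easy geometries from hard ones.

One line of work obtains faster rates from a uniformly convex prox-function of degree $q$. For smoothness of order $s$ (so $s=3$ for a Lipschitz Hessian), the resulting exponent is $s-1+s/q$ [3, 7]. Nearly matching lower bounds are known for $\ell_p$-norms [7, 11]. In *online* optimization, such prox-functions are nearly optimal in every norm [23]. That argument lets the objective change at each step, so it gives no lower bound for minimizing a fixed function.

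Another line concerns domains that are not balls of the smoothness norm. Recent papers obtain faster rates for mismatched $\ell_p/\ell_q$ pairs [5, 14, 16]. In particular, Loginov et al. [14] establish the exponent $2s-1$ on the $\ell_1$-ball with Euclidean smoothness.

In this paper, we find the optimal dimension-free exponent of deterministic methods for all norm balls and for all compact convex domains with the Euclidean norm. To our knowledge, both results are new even for functions with Lipschitz gradient. For balls, the new part is the lower bound. For Euclidean domains, it is the agreement of the two bounds without any assumption on the shape.

Section 3 defines the localization radii $r_k$ of a domain. In Section 4, we show that $r_k=O(k^{-a})$ gives the rate $O(k^{-(s-1+sa)})$. The method combines the contracting step [9, 10] with level cuts [13, 14] and minimization over a ball (compare [6]). The analysis in [14] needs centers with short total movement. Ours needs only a bound on the number of deep cuts, and this quantity can be matched from below.

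Section 5 proves lower bounds through a second game and compares the two games. Section 6 states the optimal exponents, and Section 7 discusses limitations. The proofs are collected in the Appendix.

## 2 Problem formulation and notation

We consider
$$
F^*=\min_x\;\{F(x):=f(x)+\psi(x)\},\tag{1}
$$
where $\psi$ is a known closed convex function with compact domain $Q\subset\mathbb R^n$, and $f$ is convex. We fix a norm $\|\cdot\|$ with closed unit ball $B$ and dual norm $\|\cdot\|_*$. Let $D>0$ be the diameter of $Q$.

For an integer $p\ge1$ and $\nu\in(0,1]$, put $s=p+\nu$ and assume
$$
\|D^pf(x)-D^pf(y)\|\le H\|x-y\|^\nu,\qquad x,y\in Q,\tag{2}
$$
in the induced norm of multilinear forms. If $\Omega_y$ is the Taylor polynomial of degree $p$ at $y$, then
$$
\|\nabla f(x)-\nabla\Omega_y(x)\|_*\le H\|x-y\|^{s-1}.\tag{3}
$$
An oracle call returns $f$ and its derivatives up to order $p$ at one point.

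Let $\mathcal E_s(k;Q)$ be the least worst-case residual of a deterministic method making $k$ calls. Here $\psi$ is the indicator of $Q$, the function $f$ is convex and satisfies (2) on $\mathbb R^n$ with $H=1$, and queries may be made anywhere. We define $\mathcal E_1$ in the same way for $1$-Lipschitz convex functions, with an oracle returning the value and a subgradient.

In the Euclidean case, $P_E$ is the orthogonal projection onto a subspace $E$. The Gaussian width is $w(V)=\mathbb E\sup_{x\in V}\langle\xi,x\rangle$, where $\xi$ is standard normal. Constants $c,C$ never depend on the dimension.

## 3 Localization radii of the domain

The **localization game** with radius $\rho>0$ starts from $K=Q$. At each move, the player names a point $z$. The opponent then replaces $K$ by a closed convex subset disjoint from $z+\rho B$. The game ends when $K$ is empty.

Let $N_\rho(K)$ be the least number of moves in which the player can force the end from $K$. It is finite by Lemma 2 in the Appendix. A **center** of $K$ is the first move of an optimal strategy. Its ball meets $K$, since otherwise the opponent could leave $K$ unchanged. Define
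$$
r_k(Q):=\inf\{\rho>0:N_\rho(Q)\le k\}.
$$
These numbers are positive and nonincreasing, and $D/2\le r_1\le D$.

A **prox-function of degree $q\ge2$** with constant $\mu>0$ is a continuous convex function $\omega:Q\to[0,1]$ satisfying
$$
\omega\Big(\frac{x+y}2\Big)\le\frac{\omega(x)+\omega(y)}2-\mu\|x-y\|^q .\tag{4}
$$

**Lemma 1.** *(a) If (4) holds, then $N_\rho(Q)\le1+1/(2\mu\rho^q)$.*

*(b) For the Euclidean norm and every subspace $E$,*
$$
N_\rho(Q)\le1+3\dim E\cdot\ln(1+D/\rho)+6\,w(P_{E^\perp}Q)/\rho .
$$

## 4 Localized Contracting Newton Method

Put $A_i=i^{p+1}$ and $\gamma_i=1-A_i/A_{i+1}$. The following procedure tests a level $\tau$.

> **Algorithm 1: Localized Contracting Newton Method**
>
> **Input:** $x\in Q$, a level $\tau$, a radius $\rho$, an integer $m\ge1$. Set $K:=Q$, $i:=0$.
>
> **While** $i<m$ and $K\ne\emptyset$:
>
> 1. Take a center $z$ of $K$. Put $S:=Q\cap(z+\rho B)$ and choose $\bar z\in S$.
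> 2. With $y:=(1-\gamma_i)x+\gamma_i\bar z$, compute
> $$v\in\operatorname*{Argmin}_{u\in S}\ \big\{\Omega_y\big((1-\gamma_i)x+\gamma_iu\big)+\gamma_i\psi(u)\big\}.$$
> 3. Put $x^+:=(1-\gamma_i)x+\gamma_iv$ and $\ell(u):=f(x^+)+\langle\nabla f(x^+),u-x^+\rangle+\psi(u)$.
> 4. If $\min_S\ell\le\tau$, accept: $x:=x^+$, $i:=i+1$. Otherwise cut: $K:=K\cap\{\ell\le\tau\}$.

For $p=2$, Step 2 is a convex trust-region problem. With $S=Q$ and $\bar z=x$, it is the step of [9].

**Theorem 1.** *Let (2) hold, for any norm and any compact convex $Q$.*

*(a) Algorithm 1 makes at most $2(m+N_\rho(Q))$ oracle calls, all in $Q$. If it ends with $K=\emptyset$, then $F^*>\tau$. Otherwise,*
$$
F(x)\le\tau+\frac{H\,(2(p+1)\rho)^s}{m^{s-1}} .\tag{5}
$$

*(b) Let $k(\delta):=\min\{k\ge1:Hr_k^s\le\delta k^{s-1}\}$ and $0<\varepsilon\le HD^s$. With bisection on $\tau$, the method finds an $\varepsilon$-solution of (1) in at most*
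$$
C_s\sum_{j\ge0:\ (4/3)^j\varepsilon\le HD^s}k\big((4/3)^j\varepsilon\big)\tag{6}
$$
*calls. In particular, if $r_k\le Rk^{-a}$ for all $k$, with $a\ge0$, then $k$ calls suffice for*
$$
F(x)-F^*\le C_{s,a}\,\frac{HR^s}{k^{\,s-1+sa}} .\tag{7}
$$

For a Lipschitz Hessian, the bound $r_k\le D$ recovers the rate of [9], and Lemma 1(a) gives $O(k^{-2-3/q})$. Lemma 1(b) gives $O(Hw(Q)^3/k^5)$ on every Euclidean domain.

## 5 Lower complexity bounds

An opponent in the localization game does not directly define a hard objective, because a late cut may contradict the function values reported earlier. We therefore use a game with more restricted cuts.

The **flat game** with depth $\theta\ge0$ lasts $k$ rounds. In round $t$, the player names $z_t\in\mathbb R^n$. The opponent replies with a vector $g_t$ such that
$$
\|g_t\|_*\le1,\qquad\langle g_t,z_i-z_t\rangle=0\quad(i\le t).\tag{8}
$$
The opponent wins if some $x\in Q$ satisfies $\langle g_t,z_t-x\rangle\ge\theta$ for all $t\le k$. Let $\theta_k(Q)$ be the supremum of the depths at which the opponent has a winning strategy. Note that $\theta_k\le D$.

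**Theorem 2.** *For every norm, every compact convex $Q$, every $s\ge1$ and every $k\ge1$,*
$$
\mathcal E_s(k;Q)\ge c_s\,\frac{\theta_{k+1}(Q)^s}{k^{s-1}} .
$$
*This holds for any oracle that gives equal answers for functions coinciding near the query point.*

It remains to bound $r_k$ in terms of $\theta_k$. This is the main step of the paper.

**Theorem 3.** *Let the norm be arbitrary, and let $\theta>\theta_k(Q)$. Then*
$$
N_{2\theta}(Q)\le k\big(1+3k\ln(4+D/\theta)\big).\tag{9}
$$
*If $Q=B$, then for every integer $J\ge1$,*
$$
N_{2\theta^J}(B)\le k^J\big(1+3Jk\ln(4+2\theta^{-J})\big).\tag{10}
$$

In (9), simulating one round of the flat game costs about $k$ moves. For a ball, the strategy can be nested $J$ times. The numbers of rounds multiply, while the dimensions of the affine subspaces only add. The cost of the simulation then has no effect on the exponent.

A general domain has no such self-similarity. For the Euclidean norm, we use orthogonal projections instead.

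**Theorem 4.** *Let the norm be Euclidean and $D\le2$. Suppose that $\theta_k(Q)\le C_0k^{-a}$ for all $k$. Then, for every $b\in(0,a)$, we have $r_k(Q)\le Ck^{-b}$ for all $k$, where $C$ depends only on $C_0,a,b$.*

## 6 Optimal exponents

In a fixed dimension, cutting-plane methods converge linearly. Dimension-free rates therefore refer to a *family* $\mathcal G$ of pairs $(Q,\|\cdot\|)$, normalized by $D\le2$. Define
$$
\alpha:=\sup\Big\{a\ge0:\ \sup_{\mathcal G}r_k=O(k^{-a})\Big\},\qquad
e_s:=\sup\Big\{b\ge0:\ \sup_{\mathcal G}\mathcal E_s(k;Q)=O(k^{-b})\Big\}.
$$

**Theorem 5.** *Let $s\ge1$.*

*(a) If all domains in $\mathcal G$ are the unit balls of their norms, or if all norms in $\mathcal G$ are Euclidean, then*
$$
\boxed{\,e_s=s-1+s\alpha .\,}
$$
*For $s>1$, the method of Theorem 1 has this exponent.*

*(b) For unit balls with $\alpha<\infty$, we have $\sup_{\mathcal G}\mathcal E_s(k;B)\ge c_{s,\alpha}\,k^{-(s-1+s\alpha)}$ for every $k\ge1$.*

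*(c) For every family, $s-1+s\alpha\le e_s\le s-1+2s\alpha$.*

*(d) Let $s>1$, and let the family be arbitrary. If $\sup_{\mathcal G}r_k\to0$, then $\sup_{\mathcal G}\mathcal E_s(k;Q)=o(k^{1-s})$. Otherwise, $\sup_{\mathcal G}\mathcal E_s(k;Q)=\Theta(k^{1-s})$.*

In case (a), we have $\alpha=e_1$. Thus the exponent of nonsmooth minimization determines all the others. It gives $1+2e_1$ for Lipschitz gradients and $2+3e_1$ for Lipschitz Hessians. Part (d) says exactly when the rate of [9] is optimal.

For a family of balls, let $q(\mathcal G)\in[2,\infty]$ be the infimum of those $q$ for which all its members have prox-functions of degree $q$ with a common constant $\mu>0$.

**Corollary 1.** *For every family of unit balls of unbounded dimension and every $s\ge1$,*
$$
e_s=s-1+\frac{s}{q(\mathcal G)} .
$$
*If the infimum defining $q(\mathcal G)$ is attained, or if $q(\mathcal G)=\infty$, then $\sup_{\mathcal G}\mathcal E_s(k;B)=\Theta(k^{-e_s})$.*

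## 7 Discussion

The optimal exponent has two parts. Contraction supplies $s-1$ in every geometry. Localization supplies $s\alpha$ by replacing the diameter with a smaller radius.

Our lower bounds concern deterministic methods. For Euclidean domains they identify the exponent, and do not give matching bounds at each individual $k$. For general pairs of a domain and a norm, we do not know whether the factor two in Theorem 5(c) can be removed.

Unlike the method of [9], ours uses the norm and the smoothness parameters. Optimal centers may be expensive to compute, although any localization strategy can replace them, with its own bound on the number of moves. For $p\ge3$, Step 2 may be nonconvex. We make no claim about arithmetic complexity.

---

# Appendix

We use Grünbaum's inequality in its log-concave form [15]: a halfspace whose boundary passes through the centroid of an integrable log-concave density contains at most a fraction $1-1/e$ of its mass.

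## A Proof of Lemma 1

**(a)** Play the minimizer $z$ of $\omega$ on $K$. By (4), every $x\in K$ satisfies $\omega(x)\ge\omega(z)+2\mu\|x-z\|^q$. Each move that leaves $K$ nonempty therefore raises $\min_K\omega$ by at least $2\mu\rho^q$.

**(b)** Put $\sigma=\rho/2$ and consider the log-concave density
$$
(2\pi\sigma^2)^{-n/2}\exp\big(-\operatorname{dist}(y,Q)^2/(2\sigma^2)\big).
$$
Its mass $W(Q)$ is a rescaled Wills functional. McMullen's inequality [17, 24] states that $W(V)\le\exp(w(V)/\sigma)$ for compact convex $V$. The set $Q$ lies in the product of $P_{E^\perp}Q$ and a cube of side $D$ in $E$. Hence
$$
W(Q)\le(1+D/\rho)^{\dim E}\exp\big(2w(P_{E^\perp}Q)/\rho\big).
$$

Maintain a polyhedron $U$, initially $\mathbb R^n$, and play the centroid $z_j$ of the density restricted to $U$. If the new $K$ is nonempty, choose a unit vector $g_j$ with $\langle g_j,z_j-x\rangle>\rho$ on $K$. Intersect $U$ with $\{y:\langle g_j,y-z_j\rangle\le0\}$.

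Suppose that $x\in K$ after $i$ moves. Then $U$ contains every $y$ with $|\langle g_j,y-x\rangle|\le2\sigma$ for all $j\le i$. Our density dominates the normal density with mean $x$ and covariance $\sigma^2I$. By Šidák's inequality [22], the normal measure of an intersection of centered slabs is at least the product of their measures. Thus
$$
0.95^{\,i}\le(1-1/e)^iW(Q),
$$
which gives $i\le3\ln W(Q)$. ∎

## B Proof of Theorem 1

**(a)** Since $\ell\le F$, the set $K$ always contains $\{F\le\tau\}$. After a cut, $K$ is disjoint from $z+\rho B$, so $N_\rho(K)$ decreases. There are therefore at most $N_\rho(Q)$ cuts. Each pass makes two oracle calls.

Write $\gamma=\gamma_i$. The first-order optimality condition in Step 2 is
$$
\langle\nabla\Omega_y(x^+),u-v\rangle+\psi(u)-\psi(v)\ge0,\qquad u\in S.
$$
We have $\|x^+-y\|=\gamma\|v-\bar z\|\le2\gamma\rho$ and $\|u-v\|\le2\rho$. By (3),
$$
\ell(v)\le\min_S\ell+H\gamma^{s-1}(2\rho)^s .\tag{11}
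$$
Convexity of $\ell$ gives $F(x^+)=\ell(x^+)\le(1-\gamma)F(x)+\gamma\ell(v)$. An accepted step therefore satisfies
$$
A_{i+1}\big(F(x^+)-\tau\big)\le A_i\big(F(x)-\tau\big)+A_{i+1}H(2\gamma_i\rho)^s .
$$
Sum over the accepted steps. Since $A_0=0$, $\gamma_i\le(p+1)/(i+1)$ and $\sum_{i=1}^mi^{p+1-s}\le m^{p+2-s}$, we obtain (5).

**(b)** First perform Steps 2 and 3 with $\gamma=1$ and $S=Q$. The argument for (11), with $D$ in place of $2\rho$, shows that $[\min_Q\ell,\,F(v)]$ contains $F^*$ and has length at most $HD^s$.

Suppose that the current interval has length $\Delta>\varepsilon$. Run Algorithm 1 at its midpoint with
$$
k=k(\Delta),\qquad\rho=2r_k,\qquad m=\big\lceil\big(4(4p+4)^s\big)^{1/(s-1)}k\big\rceil .
$$
This costs at most $C_sk$ calls, and the error term in (5) is at most $\Delta/4$. Either outcome reduces the length to at most $3\Delta/4$. The upper endpoint remains the value of a known feasible point. Counting the stages backwards and using that $k(\cdot)$ is nonincreasing gives (6).

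If $r_k\le Rk^{-a}$, then $D\le2R$. Consequently $k(\delta)\le C(HR^s/\delta)^{1/(s-1+sa)}$ for $\delta\le HD^s$. The sum (6) is bounded by a geometric series, and (7) follows. ∎

## C Proof of Theorem 2

We smooth a maximum of shifted affine functions, following the scheme of [11]. The smoothing is recursive, which avoids logarithmic factors.

Put $N=k+1$ and take $0<\theta<\theta_N(Q)$. Use the queries $z_1,\dots,z_k$ and the output $z_N$ of the method as the player's moves. Let $g_t$ be the replies of a winning opponent, and let $x^\circ\in Q$ be the point witnessing its win.

For $s=1$, take $f(x)=\max_t\{\langle g_t,x-z_t\rangle-t\eta\}$ with small $\eta>0$. By (8), terms with index greater than $t$ are inactive near $z_t$. The answer at $z_t$ can thus be given from $g_1,\dots,g_t$. Moreover, $f(z_N)-f(x^\circ)\ge\theta-N\eta$.

Now let $s>1$. Define $\varphi$ by
$$
\varphi(0)=0,\qquad\varphi'(u)=1-(1-e^u)_+^{\,p+1}.
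$$
This function is convex and of class $C^{p+1}$, with $0<\varphi'\le1$. It equals $u$ for $u\ge0$.

For $u\le0$, we have $e^u\le\varphi'(u)\le(p+1)e^u$, and each higher derivative is a polynomial in $e^u$ without a constant term. Hence, everywhere,
$$
-(p+1)\le\varphi(u)\le u_+,\qquad|\varphi^{(j)}|\le C_p\varphi'\quad(2\le j\le p+1).\tag{12}
$$

On $\mathbb R^N$, set
$$
G_N(y)=y_N,\qquad G_t(y)=G_{t+1}(y)+\varphi\big(y_t-G_{t+1}(y)\big).
$$
The map $(a,b)\mapsto b+\varphi(a-b)$ is convex and nondecreasing in both arguments. So each $G_t$ is convex. By (12),
$$
G_{t+1}-(p+1)\le G_t\le\max_{i\ge t}y_i .\tag{13}
$$

**Smoothness.** Measure derivatives with respect to the $\ell_\infty$-norm. The gradient of $G_t$ is a convex combination of coordinate vectors, so $\|DG_t\|\le1$.

Let $2\le j\le p+1$, and assume that derivatives of orders $1,\dots,j-1$ are bounded independently of $t$ and $N$. By the chain rule, $D^jG_t$ equals $(1-\varphi')D^jG_{t+1}$ plus a bounded number of terms. Each of these is some $\varphi^{(i)}$ with $2\le i\le j$, multiplied by derivatives of $y_t-G_{t+1}$ of orders below $j$. By (12),
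$$
\|D^jG_t\|\le(1-\varphi')\|D^jG_{t+1}\|+C_{p,j}\,\varphi' .
$$
Since $D^jG_N=0$, backward induction gives $\|D^jG_t\|\le C_{p,j}$. The bounds for orders $p$ and $p+1$ imply that $D^pG_1$ is $\nu$-Hölder, with a constant $C$ depending only on $p$.

**The objective.** Put $\lambda=(p+3)N/\theta$ and
$$
y_t(x)=\lambda\langle g_t,x-z_t\rangle-t,\qquad f(x)=\frac{G_1(y(x))}{C\lambda^s}.
$$
Then $f$ is convex and satisfies (2) on $\mathbb R^n$ with $H=1$.

By (8), $y_i(z_t)=-i$ for $i\ge t$. By (13), near $z_t$ we have $G_{t+1}<y_t$, and therefore $G_t=y_t$. So $f$ near $z_t$ is determined by the first $t$ rounds, and all answers agree with the final function.

Finally, (13) gives $G_1(y(z_N))\ge-(p+2)N$ and $G_1(y(x^\circ))\le-(p+3)N$. The residual is at least $N/(C\lambda^s)\ge c_s\theta^s/k^{s-1}$. ∎

## D Proof of Theorem 3

We say that the player *clears* a set when $K$ becomes disjoint from it.

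**Lemma 2.** *Let $\mathcal A$ be an affine subspace of dimension at most $m$. The player can clear $\mathcal A+\frac\rho2B$ in at most $1+3m\ln(4+2D/\rho)$ moves.*

**Proof.** If $\mathcal A$ is a point, one move suffices. Otherwise, put $U_0=\mathcal A\cap(Q+\rho B)$. While the set is not cleared, play the centroid $z_i$ of $U_{i-1}$ in $\mathcal A$. Choose $g_i$ of dual norm one with $\langle g_i,z_i-x\rangle>\rho$ on the new $K$, and put
$$
U_i=U_{i-1}\cap\{y:\langle g_i,y-z_i\rangle\le0\}.
$$

Suppose that after $i$ moves some $x\in K$ is within $\rho/2$ of a point $y_0\in\mathcal A$. Then
$$
\mathcal A\cap\big(y_0+\tfrac\rho2B\big)\subset U_i\subset U_0\subset\mathcal A\cap\big(y_0+(D+2\rho)B\big).
$$
In particular, $U_i$ has positive volume in $\mathcal A$, so the next centroid is defined. Grünbaum's inequality gives $(1-1/e)^i\ge(4+2D/\rho)^{-m}$, which bounds $i$ as claimed. ∎

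**Proof of Theorem 3.** The flat game has finite length and perfect information. Since $\theta>\theta_k(Q)$, the player has a winning strategy in it.

Let $L$ be a linear subspace, $c\in\mathbb R^n$ and $r>0$. We claim:

> To clear $c+L+rQ$, it suffices to clear $k$ successively chosen sets of the form $c'+L'+r\theta B$, with $\dim L'\le\dim L+k$.

Follow the winning strategy. When it names $z_t$, put
$$
L_t=L+\operatorname{span}\{z_i-z_1:i\le t\},
$$
and clear $c+rz_t+L_t+r\theta B$. If $K$ becomes empty, we are done.

Otherwise, strictly separate the compact set $K$ from this closed convex set. The separating functional must vanish on $L_t$. After normalization, we get $g_t$ with $\|g_t\|_*=1$ and
$$
\langle g_t,c+rz_t-x\rangle>r\theta,\qquad x\in K.\tag{14}
$$
This vector satisfies (8), so we pass it to the strategy as the opponent's reply.

Suppose that after $k$ rounds $K$ contains $c+l+ru$, with $l\in L$ and $u\in Q$. Since $K$ only shrinks, (14) gives $\langle g_t,z_t-u\rangle>\theta$ for every $t$. This contradicts the choice of the strategy and proves the claim.

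For (9), apply the claim with $c=0$, $L=\{0\}$ and $r=1$. Clear each of the $k$ sets by Lemma 2 with $\rho=2\theta$.

If $Q=B$, each set produced by the claim again has the form to which the claim applies. After $J$ levels, there are at most $k^J$ sets to clear. Each has the form $\mathcal A+\theta^JB$ with $\dim\mathcal A\le Jk$. Lemma 2 with $\rho=2\theta^J$ gives (10). ∎

## E Proof of Theorem 4

A **$\beta$-tree of height $d$** in $K$ assigns points of $K$ to the leaves of a complete binary tree of height $d$. At every internal node, the convex hulls of the leaves below its two children must be at distance at least $\beta$.

Let $h_\beta(K)$ be the largest such height, with $h_\beta(\emptyset)=-1$, and write $h_\beta=h_\beta(Q)$. This is a geometric form of the sequential fat-shattering dimension [21]. It is finite by compactness, and it vanishes for $\beta>D$.

We first show that a tall tree gives a strategy for the opponent in the flat game. We then show that the absence of tall trees gives a strategy for the player in the localization game.

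### E.1 From trees to the flat game

**Lemma 3.** *Let the norm be Euclidean and $0<\beta\le D$. If $h_\beta\ge4k\ln(6\sqrt kD/\beta)$, then $\theta_k\ge\beta/4$.*

**Proof.** Fix a $\beta$-tree of height $h_\beta$. The opponent maintains a set $\Sigma$ of leaves, initially all of them. Let $\Sigma_v$ be its part below a node $v$, and put
$$
\Phi(\Sigma)=\max_v|\Sigma_v|\,(2/3)^{\operatorname{height}(v)}.
$$
Initially, $\Phi\ge(4/3)^{h_\beta}>(6\sqrt kD/\beta)^k$. Each round has two parts.

*Slicing.* On receiving $z_t$, extend the current orthonormal basis to a basis of $E_t=\operatorname{span}\{z_i-z_1:i\le t\}$. If a new basis vector appears, partition $\Sigma$ along it into slabs of width $\beta/(2\sqrt k)$. At most $3\sqrt kD/\beta$ slabs are needed. Keep the part with the largest $\Phi$, losing at most that factor. Together with the earlier slices, this ensures
$$
\|P_{E_t}(x-x')\|\le\beta/2,\qquad x,x'\in\Sigma.\tag{15}
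$$

*Cutting.* If $\Phi>1$, a maximizing node $v$ is internal. By maximality, each child contains at most $2/3$ of $\Sigma_v$, and hence at least $1/3$. Restricting $\Sigma$ to either child reduces $\Phi$ by a factor of at most two.

Take a unit vector $g$ separating the two children by $\beta$. By (15), $g'=P_{E_t^\perp}g$ separates their remaining leaves by $\beta/2$. For one child and one choice of $g_t=\pm g'$, all remaining leaves of that child therefore satisfy $\langle g_t,z_t-x\rangle\ge\beta/4$. Reply with $g_t$, which satisfies (8), and keep those leaves.

A round reduces $\Phi$ by a factor of at most $6\sqrt kD/\beta$. So $\Phi>1$ throughout all $k$ rounds, and any remaining leaf witnesses the win. ∎

### E.2 From tree heights to localization

The next two lemmas hold in every norm. The first is the standard sequential covering argument [4, 21]. The second is a symmetrization bound of the kind used in realizable online learning; compare [5, 8].

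A *predictor* receives vectors $g_1,g_2,\dots$ from the dual unit ball and outputs a number after each one.

**Lemma 4.** *For every $M$ and $\beta>0$, there is a family of at most $(1+M(D/\beta+2))^{h_\beta}$ predictors with the following property. For every sequence $g_1,\dots,g_M$ and every $x\in Q$, one of them predicts all the values $\langle g_t,x\rangle$ within $\beta$.*

**Proof.** A predictor maintains a convex set $V$, initially $Q$. On receiving $g$, it partitions $V$ by the slabs $j\beta\le\langle g,\cdot\rangle<(j+1)\beta$.

For nonempty $V$, two nonadjacent parts cannot both have height $h_\beta(V)$, since their trees would form a taller tree. So one number is within $\beta$ of the values of $g$ on all parts of full height. This is the default prediction.

Each predictor is specified by a list of at most $h_\beta$ exceptions. An exception consists of a time and one of the at most $D/\beta+2$ slabs meeting $Q$, numbered from the lowest. At that time, the predictor outputs an endpoint of the slab and intersects $V$ with it.

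For a given $x$, make an exception whenever its part has smaller height. Then $x$ remains in $V$, so at most $h_\beta$ exceptions occur. Counting the lists proves the bound. ∎

**Lemma 5.** *For $0<\rho\le D$, the number $T=N_\rho(Q)-1$ satisfies*
$$
T\le\frac4\rho\int_{\rho/4}^{D/2}\Big[2+h_\beta\log_2\big(1+2T(D/\beta+2)\big)\Big]\,d\beta .
$$

**Proof.** Suppose that $N_\rho(K)\ge j+1\ge2$. For every $z$, some closed convex $K'\subset K$ with $N_\rho(K')\ge j$ misses $z+\rho B$. The compact sets $K'+\rho B$ thus have empty intersection. The same holds for finitely many of them, corresponding to sets $K_1,\dots,K_m$.

Let $z$ minimize $\max_i\operatorname{dist}(z,K_i)$. The minimum exceeds $\rho$. By optimality, there are probabilities $\pi_i$ on the active indices and subgradients $g_i$ of the distance functions with $\sum_i\pi_ig_i=0$. The functions $\chi_i(x)=\rho+\langle g_i,x-z\rangle$ are $1$-Lipschitz and satisfy
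$$
\chi_i\le0\ \text{ on }K_i,\qquad\chi_i\le D\ \text{ on }Q,\qquad\sum_i\pi_i\chi_i\equiv\rho .\tag{16}
$$

Starting from $Q$, repeat the following $T$ times. Draw two independent indices from $\pi$, select one by a fair coin, and pass to its set. At step $t$, denote the selected function by $\chi^{(t)}$ and the other by $\tilde\chi^{(t)}$. Choose a point $x$ of the last set, depending only on the selected indices.

Then $\chi^{(t)}(x)\le0$ for all $t$. Conditionally on all selected indices, the unselected index at step $t$ still has the law $\pi$ of that step. By (16),
$$
\mathbb E\sum_{t\le T}\tilde\chi^{(t)}(x)=T\rho .\tag{17}
$$

Let $n(u)$ count the steps with $\tilde\chi^{(t)}(x)>u$. Take the family $\mathcal P$ of Lemma 4 with $M=2T$. At each step, before tossing the coin, give the predictors the linear parts of both sampled functions. Adding the known constant terms gives predictions for their values.

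Call a step *decisive* for a predictor if exactly one of its two predictions exceeds $\beta$. For a predictor that is accurate at $x$, every step counted by $n(2\beta)$ is decisive. Moreover, at each of its decisive steps the coin selects the smaller prediction.

For a fixed predictor, the probability that this happens at its first $l$ decisive steps is at most $2^{-l}$. Therefore
$$
\Pr\{n(2\beta)\ge l\}\le|\mathcal P|\,2^{-l},\qquad\mathbb E\,n(2\beta)\le\log_2|\mathcal P|+2 .
$$
By (16) and (17), $T\rho\le T\rho/2+\int_{\rho/2}^D\mathbb E\,n(u)\,du$. The substitution $u=2\beta$ completes the proof. ∎

Lemma 5 suffices for exponents below one. For larger exponents, we use a dimension-halving argument in the manner of Milman and Pisier [18].

**Lemma 6.** *Let the norm be Euclidean and $D\le2$. Suppose that $h_\beta\le C_1\beta^{-1/a}$ for all $\beta>0$, and let $1<b<a$. For every $k\ge1$, there is a subspace $E$ with*
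$$
\dim E\le k,\qquad w(P_{E^\perp}Q)\le Ck^{1-b}\ln(1+k),
$$
*where $C$ depends only on $C_1,a,b$.*

**Proof.** Working in the affine hull, we may assume that $Q$ has interior points. Apply Lemma 4 to an orthonormal basis of a $j$-dimensional subspace $E$, with $\beta=j^{-b}$. Since $b<a$, it covers $P_EQ$ by $e^{Cj}$ cubes of side $2\beta$. Taking differences of these cubes gives
$$
\operatorname{vol}_j\big(P_E(Q-Q)\big)\le(Cj^{-b})^j .\tag{18}
$$

We need two classical facts [2]. By the $MM^*$-estimate, every symmetric convex body $V$ in dimension $m$ can be written as $\Lambda V'$, with $\Lambda$ positive definite and
$$
\mathbb E\|\xi\|_{V'}\le\sqrt m,\qquad w(V')\le C\sqrt m\ln(1+m).
$$
Here $\|\cdot\|_{V'}$ is the norm with unit ball $V'$. By the dual Sudakov inequality, the first bound implies that $e^{Cm}$ translates of $V'$ cover the Euclidean unit ball.

Apply these facts to $V=P_L(Q-Q)$, where $\dim L=m\ge2$. Let $E\subset L$ be spanned by the top $j=\lfloor m/2\rfloor$ eigenvectors of $\Lambda$, and let $\lambda$ be the $j$-th largest eigenvalue. Then $e^{Cm}$ translates of $P_EV$ cover a ball of radius $\lambda$ in $E$. This ball has volume at least $(2\lambda/\sqrt j)^j$, so (18) yields $\lambda\le Cm^{1/2-b}$.

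Let $L'$ be the orthogonal complement of $E$ in $L$. The operator $P_{L'}\Lambda$ has norm at most $\lambda$. Linear contractions do not increase Gaussian width, so
$$
w(P_{L'}Q)\le w(P_{L'}V)\le\lambda\,w(V')\le Cm^{1-b}\ln(1+m).
$$

Start from $L=\mathbb R^n$ and replace $L$ by $E$ until its dimension is at most $k$. Gaussian width is subadditive over orthogonal components. The dimensions at least halve at each step, and $b>1$. Summing the last estimate proves the claim. ∎

### E.3 Completion of the proof

Choose $b<b'<a'<a$, with $a'<1$ if $b<1$.

For $0<\beta\le D$, take the least $k$ with $C_0k^{-a}<\beta/4$. Then $\theta_k<\beta/4$, and Lemma 3 gives $h_\beta<4k\ln(6\sqrt kD/\beta)$. Hence $h_\beta\le C\beta^{-1/a'}$ for all $\beta>0$.

If $b<1$, Lemma 5 gives
$$
N_\rho(Q)\le C\rho^{-1/a'}\ln^2(2+1/\rho),\qquad0<\rho\le D.
$$
If $b\ge1$, apply Lemma 6 with the exponents $b'<a'$ and $k=\lceil\rho^{-1/b'}\rceil$. Lemma 1(b) then gives
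$$
N_\rho(Q)\le C\rho^{-1/b'}\ln(2+1/\rho),\qquad0<\rho\le D.
$$
In both cases $N_\rho(Q)\le C\rho^{-1/b}$. Together with $r_k\le D\le2$, this yields $r_k\le Ck^{-b}$. ∎

## F Proofs for Section 6

### F.1 Proof of Theorem 5

**Upper bounds on the residual.** For $s>1$, estimate (7) gives $e_s\ge s-1+s\alpha$.

For $s=1$, take $\rho>r_k$. At each center $z$, query a point $\bar z\in K\cap(z+\rho B)$ and obtain a subgradient $g$. Keep only those $u\in K$ with $\langle g,u-\bar z\rangle\le-3\rho$. This removes $z+\rho B$, so $K$ is empty after at most $k$ queries. When a minimizer is removed, convexity gives $f(\bar z)-F^*<3\rho$. Returning the best query point shows that $\mathcal E_1(k;Q)\le3r_k$, and so $e_1\ge\alpha$.

**Balls.** Write $\bar\theta_k=\sup_{\mathcal G}\theta_k$. Let $k\ge2$ and $\bar\theta_k<\theta<1$. By (10),
$$
N_{2\theta^J}(B)\le C_{k,\theta}\,J^2k^J\qquad(J\ge1),
$$
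uniformly over $\mathcal G$. Thus $\alpha\ge\ln(1/\theta)/\ln k$. Letting $\theta$ decrease to $\bar\theta_k$, we obtain
$$
\bar\theta_k\ge k^{-\alpha}.
$$
This also holds when $\bar\theta_k\ge1$. Theorem 2 now proves (b), and hence (a) for balls.

**Euclidean domains and general pairs.** Suppose that $e_s>s-1+sa$ for some $a>0$. Theorem 2 implies $\bar\theta_k=O(k^{-a})$.

For Euclidean norms, Theorem 4 gives $\alpha\ge a$, which completes (a). For arbitrary pairs, (9) shows that a radius of order $k^{-a}$ needs only $O(k^2\ln(1+k))$ moves. Hence $\alpha\ge a/2$, which proves (c).

**Part (d).** Suppose that $\sup_{\mathcal G}r_k\to0$. Then $\sup_{\mathcal G}k(\delta)\,\delta^{1/(s-1)}$ is bounded for $\delta\le2^s$ and tends to zero with $\delta$. By dominated convergence, (6) is $o(\varepsilon^{-1/(s-1)})$ uniformly over $\mathcal G$.

Otherwise, $\sup_{\mathcal G}r_k\ge c_0>0$ for all $k$. If $\bar\theta_k<\theta<c_0/2$ for some $k$, then (9) bounds $N_{2\theta}$ uniformly over $\mathcal G$, a contradiction. So $\bar\theta_k\ge c_0/2$ for every $k$. Theorem 2 gives the lower bound, and (7) with $a=0$ gives the upper bound. ∎

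### F.2 Proof of Corollary 1

Lemma 1(a) gives $\alpha\ge1/q(\mathcal G)$. We prove the reverse inequality.

At any node of a $\beta$-tree, a ball of radius $\beta/3$ misses the convex hull of the leaves below one child. The opponent can keep that hull, so
$$
h_\beta\le N_{\beta/3}(B).\tag{19}
$$

The dimensions in $\mathcal G$ are unbounded. By Dvoretzky's theorem [2], for every $m$ some member has an $m$-dimensional section within a factor two of a Euclidean ball. The vertices of an inscribed cube form a $(c/\sqrt m)$-tree of height $m$. By (19), $\alpha\le1/2$.

If $\alpha=0$, there is nothing more to prove. Otherwise, take $0<a'<a<\alpha$. By (19), $h_\beta\le C\beta^{-1/a}$ uniformly over $\mathcal G$.

Let $\epsilon_t$ be independent random signs, and let $g_t$ depend on $\epsilon_1,\dots,\epsilon_{t-1}$, with $\|g_t\|_*\le1$. The sequential Dudley inequality [21] states that, for every $\eta\in(0,1]$,
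$$
\mathbb E\Big\|\sum_{t\le T}\epsilon_tg_t\Big\|_*\le4\eta T+12\sqrt T\int_\eta^1\sqrt{\ln|\mathcal P_\beta|}\;d\beta ,
$$
where $\mathcal P_\beta$ may be taken as the family in Lemma 4 with $M=T$. With $\eta=T^{-a}$, the right-hand side is at most $CT^{1-a'}$.

We now use Pisier's theorem [20], in the quantitative form of [23]. If this last bound holds for all $T$ and all such sequences, with $a'\le1/2$, then for every $q>1/a'$ the ball has a prox-function of degree $q$. Its constant depends only on $C,a',q$. Therefore $q(\mathcal G)\le1/a'$. Letting $a'$ increase to $\alpha$ gives $\alpha=1/q(\mathcal G)$.

Theorem 5(a) now gives the formula for $e_s$. For the final assertion, the lower bound is Theorem 5(b). The upper bound is (7), combined with Lemma 1(a) when the infimum is attained, and with $r_k\le2$ when $q(\mathcal G)=\infty$. ∎
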